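# Pick-to-Learn without Independence: Optimal Generalization Bounds for Strongly Rayleigh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds that need no test set matter most when data are costly. Such data are often not i.i.d., because they are stratified, taken on a grid, or selected for diversity. The meta-algorithm Pick-to-Learn (P2L) of Paccagnan, Campi and Garatti (2023) certifies any learner through the number $k$ of examples it picks out of $N$, but its guarantee requires i.i.d. data. We replace both independence and identical distribution by the *strong Rayleigh* property. This covers determinantal sampling, sampling without replacement, and independent examples with arbitrary, different laws. We prove that **every** bound $\varepsilon_k$ that is valid for P2L on i.i.d. data remains valid, with the same confidence, for the risk on the unpicked part of the sampling design. The risk on the whole design is at most $k/N+(1-k/N)\varepsilon_k$. For every $N$ and every sequence $\varepsilon$, we determine the worst-case failure probability of both statements exactly.

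## 1 Introduction

A generalization bound tells the user how far a learned model can be trusted on unseen examples. When data are scarce, one would like such a bound without giving up part of them for testing. Sample compression (Littlestone & Warmuth, 1986) makes this possible, and is especially sharp for stable, or preferent, schemes (Bousquet et al., 2020; Campi & Garatti, 2023). The meta-algorithm P2L of Paccagnan et al. (2023) opens this theory to any learner. It trains on a growing list $T$ of picked examples, and its main theorem bounds the risk by a function of $|T|$, provided that the $N$ examples are i.i.d.

The i.i.d. case is now well understood. Paccagnan et al. (2025) use the smaller, one-sided bound of Campi & Garatti (2023), which Paccagnan & Tirlea (2026) prove tight. Garatti & Campi (2026) obtain a margin of order $1/\sqrt N$ over $|T|/N$. Calafiore (2026) shows that, for the decision rules he calls ordered, the worst-case failure probability of such a bound is a boundary-crossing probability of uniform order statistics. He also gives a sharp counterpart for sampling without replacement. The same order statistics govern the statistically equivalent blocks of Tukey (1947) and Fraser (1951), which are cut from an i.i.d. sample much as P2L picks its examples.

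Less is known about other ways of collecting data. Yan et al. (2022) allow drifting distributions, given information on their Wasserstein distances. Lauer (2023) allows stationary dependent data, given a finite VC-dimension. Negatively dependent sampling is widely studied in learning (Tran et al., 2025), and Lipschitz functions of strongly Rayleigh samples concentrate (Pemantle & Peres, 2014). These tools do not apply directly to P2L, whose hypothesis class is unrestricted and in which one example can change all later picks.

In this paper we determine which bounds based on $|T|$ hold for P2L under all strongly Rayleigh sampling designs. The algorithm is left unchanged, and no mixing coefficient, drift budget or complexity measure is needed. The result contains the theorem of Paccagnan et al. (2023), and every refinement of it based on $|T|$, as the i.i.d. special case. We claim no novelty for that special case, in view of the works above.

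Our proof does not go through the probability of change of compression. We describe the region that P2L has not yet inspected by the roots of a polynomial, and these roots interlace whenever an example is picked. We then construct a set in which the vector of roots remains with a probability that depends neither on the design nor on the learner.

Several ingredients are borrowed. Stability and interlacing come from the theory of Borcea et al. (2009). The link between Gončarov polynomials and order statistics is classical (Denuit et al., 2003). Our set resembles the positivity region of Shearer (1985), and we study it by equalizing coordinates, in the manner of Hoeffding (1956).

**Structure of the paper.** Section 2 introduces the sampling model and Section 3 recalls P2L. Section 4 states the results, which are applied to determinantal sampling in Section 5 and to stratified data in Section 6. The main proofs are in Appendix A.

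## 2 Mathematical Preliminaries

Examples belong to a standard Borel space $\mathcal Z$. The dataset $D=\{z_1,\dots,z_N\}$ is a random multiset. Shuffling the examples does not change $D$, so we may and do assume that the law $\mu$ of $(z_1,\dots,z_N)$ is exchangeable. We call $\mu$ the *design* and write $P$ for the law of one coordinate. Thus $P$ is the law of an example chosen at random from a fresh copy of the dataset.

For a list $\tau$ of $k<N$ examples, $\mu_\tau$ is the conditional law of $(z_{k+1},\dots,z_N)$ given $(z_1,\dots,z_k)=\tau$, also known as the reduced Palm distribution. The law of one of its coordinates is $P_\tau$. We fix versions by conditioning on one coordinate at a time, so that $(\mu_z)_\tau=\mu_{(z,\tau)}$.

Let $\mathbb C_+$ be the open upper half-plane. For a bounded measurable $f:\mathcal Z\to\mathbb C$, put
$$\Phi_\mu(f)=\mathbb E\prod_{i=1}^N f(z_i).$$

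**Definition 2.1 (Strongly Rayleigh design).** The design $\mu$ is *strongly Rayleigh* if $\Phi_\mu(f)\neq0$ for every measurable $f:\mathcal Z\to\mathbb C_+$ that takes finitely many values.

Equivalently, for every finite partition of $\mathcal Z$, the generating polynomial of the cell counts is stable. For random subsets of a finite set, this is the definition of Borcea et al. (2009). The following examples are known, and we include their short verifications.

**Example 2.2 (Independent sources).** Draw one example from each of $N$ arbitrary laws $P_1,\dots,P_N$, independently. Then $\Phi_\mu(f)=\prod_i\int f\,dP_i$, and every factor lies in $\mathbb C_+$.

**Example 2.3 (Determinantal sampling).** Let $K=BB^\top$, where $B$ is a real $M\times r$ matrix of rank $r\ge N$. Select an $N$-subset $S$ of $\{1,\dots,M\}$ with probability proportional to $\det K_{SS}$ (see Anari et al., 2016). The choice $K=I$ gives sampling without replacement, and a diagonal $K$ gives conditional Poisson sampling.

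Here $\Phi_\mu(f)$ is proportional to $e_N(\lambda_1,\dots,\lambda_r)$, where $e_N$ is the elementary symmetric polynomial and the $\lambda_j$ are the eigenvalues of $B^\top\mathrm{diag}(f)B$. This matrix has positive definite imaginary part, so $\lambda_j\in\mathbb C_+$. By the Gauss–Lucas theorem, the $(r-N)$-th derivative of $\prod_j(s+\lambda_j)$ does not vanish at $0$. Hence $e_N(\lambda)\ne0$.

**Example 2.4 (Pooling and labelling).** The union of independent strongly Rayleigh datasets is strongly Rayleigh, because the functionals $\Phi$ multiply. The property also survives if each example is passed independently through a Markov kernel, for instance to attach a noisy label. Indeed, this replaces $f$ by its average under the kernel, to which Lemma A.1 applies.

## 3 The Meta-Algorithm P2L

An *instance* of P2L consists of an initial hypothesis $h_0$, a learner $L$ that maps lists of examples to hypotheses, and, for each hypothesis $h$, a total order $\le_h$ on $\mathcal Z\cup\{\mathtt{Stop}\}$. The hypothesis $h$ is *appropriate* for $z$ if $z\le_h\mathtt{Stop}$. In regression, for example, one ranks examples by prediction error and places $\mathtt{Stop}$ at the tolerated error.

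We set $L(\emptyset)=h_0$ and assume only that the relation $z\le_{L(\tau)}z'$ is jointly measurable in $(\tau,z,z')$, with $\mathtt{Stop}$ allowed as a value of $z$ or $z'$.

> **Algorithm 1** (P2L; Paccagnan et al., 2023)
> 1. Start with the empty list $T$ and $h=h_0$.
> 2. Let $\bar z$ be the $\le_h$-maximum of $(D\setminus T)\cup\{\mathtt{Stop}\}$.
> 3. If $\bar z=\mathtt{Stop}$, return $(h,T)$.
> 4. Otherwise append $\bar z$ to $T$, set $h=L(T)$, and go to step 2.

## 4 Statistical Risk and Main Result

**Definition 4.1 (Statistical and residual risk).** For a hypothesis $h$ and a list $T$ with $|T|<N$, the *statistical risk* and the *residual risk* are
$$R(h)=P\{z:\mathtt{Stop}\le_h z\},\qquad R_T(h)=P_T\{z:\mathtt{Stop}\le_h z\}.$$
The *overlap* $\kappa_T$ is the largest $\kappa\in[0,1]$ such that $\kappa P_T\le P$ as measures.

The residual risk is the expected error rate on the other $N-|T|$ examples of a fresh dataset conditioned to contain $T$. This conditioning does not involve the fact that P2L picked $T$, or that it stopped. For i.i.d. data, $P_T=P$, so $\kappa_T=1$ and both risks equal the risk of Paccagnan et al. (2023).

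Their Theorem 4.2 states that, for i.i.d. data and $\delta\in(0,1)$,
$$\mathbb P\{R(h)\le\bar\varepsilon(|T|,\delta)\}\ge1-\delta. \tag{1}$$
Here $\bar\varepsilon(N,\delta)=1$ and, for $k<N$, $\bar\varepsilon(k,\delta)$ is the solution $x\in[k/N,1]$ of
$$\frac{\delta}{2N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-x)^{m-N}+\frac{\delta}{6N}\sum_{m=N+1}^{4N}\frac{\binom mk}{\binom Nk}(1-x)^{m-N}=1 .$$

We allow any sequence $\varepsilon=(\varepsilon_0,\dots,\varepsilon_{N-1})\in[0,1]^N$ fixed before sampling. As in (1), nothing is claimed when $|T|=N$, and all bounds are then regarded as satisfied. Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$, and define
$$\beta(\varepsilon)=\mathbb P\{U_{(k+1)}>\varepsilon_k\text{ for some }k\in\{0,\dots,N-1\}\}.$$
This number can be computed by a polynomial recursion; see (7) and (12).

**Theorem 4.2 (Risk bounds for strongly Rayleigh data).** *Let $(h,T)$ be the output of any instance of P2L under any strongly Rayleigh design, and write $k=|T|$. With probability at least $1-\beta(\varepsilon)$, the following hold together:*
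$$R_T(h)\le\varepsilon_k, \tag{2}$$
$$R(h)\le1-\kappa_T(1-\varepsilon_k)\le\frac kN+\Big(1-\frac kN\Big)\varepsilon_k, \tag{3}$$
$$\mu_T\{h\text{ is appropriate for all }N-k\text{ examples}\}\ge(1-\varepsilon_k)^{N-k}. \tag{4}$$

The failure probability cannot be reduced for any $N$ or $\varepsilon$.

**Theorem 4.3 (Optimality).** *For every $\varepsilon\in[0,1]^N$ and every $\beta'<\beta(\varepsilon)$, there are:*

*(a) an instance with i.i.d. data in which $|T|=k<N$ and $R(h)>\varepsilon_k$ for some $k$, with probability greater than $\beta'$;*

*(b) an instance with independent sources in which $|T|=k<N$ and $R(h)>k/N+(1-k/N)\varepsilon_k$ for some $k$, with probability greater than $\beta'$.*

Both theorems are proved in Appendix A. Together they give a complete characterization.

**Corollary 4.4.** *For $\varepsilon\in[0,1]^N$ and $\delta\in(0,1)$, the following are equivalent, where each bound is required to hold with confidence $1-\delta$ for all instances of P2L.*

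1. *$\beta(\varepsilon)\le\delta$.*
2. *$R(h)\le\varepsilon_{|T|}$ under all i.i.d. designs.*
3. *$R_T(h)\le\varepsilon_{|T|}$ under all strongly Rayleigh designs.*
4. *$R(h)\le |T|/N+(1-|T|/N)\varepsilon_{|T|}$ under all strongly Rayleigh designs.*

*Proof.* Theorem 4.2 shows that statement 1 implies the others. Theorem 4.3 gives the converses. ∎

We add three comments.

First, all i.i.d. bounds carry over. By (1) and Corollary 4.4, one can take $\varepsilon_k=\bar\varepsilon(k,\delta)$, or any of its later refinements. For $\delta\le1/2$, the inequality of Massart (1990) says that $\max_k(U_{(k+1)}-k/N)$ exceeds $\sqrt{\ln(1/\delta)/(2N)}$ with probability at most $\delta$. One can therefore also take
$$\varepsilon_k=\min\Big\{1,\ \frac kN+\sqrt{\frac{\ln(1/\delta)}{2N}}\Big\}. \tag{5}$$
If a single level $\epsilon$ is claimed whenever $|T|\le d$, the failure probability is at most the binomial tail $\sum_{j\le d}\binom Nj\epsilon^j(1-\epsilon)^{N-j}$.

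Second, the correction in (3) is necessary. For fixed $\delta$, the difference $\bar\varepsilon(k,\delta)-k/N$ tends to zero uniformly in $k$ as $N\to\infty$ (Campi & Garatti, 2023, Proposition 8). Apply Theorem 4.3(b) with $\varepsilon_k=(N\bar\varepsilon(k,\delta)-k)/(N-k)$. At $k=\lfloor N/2\rfloor$ we have $\varepsilon_k\to0$, while $U_{(k+1)}\to1/2$ in probability. Hence $\beta(\varepsilon)\to1$, and the uncorrected bound (1) can fail with probability tending to one.

Third, the strong Rayleigh property is needed only conditionally. If it holds given a latent variable, Theorem 4.2 applies with the risks computed under the conditional design. This covers, for instance, the outputs of a hidden Markov model given its hidden path, whether or not the chain mixes. Likewise, if $h_0$ is pretrained on $m$ examples chosen uniformly at random from $D$, then the other $N-m$ are conditionally strongly Rayleigh by Lemma A.2.

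## 5 Application to Classification with Determinantal Sampling

Suppose that only $N$ inputs from a fixed pool of $M$ can be labelled. To obtain a diverse selection, we use Example 2.3 with $K$ an orthogonal projection of rank $N$. Both $K$ and $h_0$ may depend on the whole unlabelled pool. An example is a pair $(j,y)$, where $j$ is a pool index and the labels are drawn independently given the inputs.

Let $r_j(h)$ be the probability that $h$ misclassifies input $j$, and let $I$ be the set of the $k$ indices picked by P2L. A set $J$ is contained in the selection with probability $\det K_{JJ}$. Therefore $P$ gives weight $K_{jj}/N$ to input $j$, and the weights of $P_T$ are Schur complements. With probability at least $1-\beta(\varepsilon)$,
$$\sum_{j=1}^M\frac{K_{jj}-K_{jI}K_{II}^{-1}K_{Ij}}{N-k}\,r_j(h)\le\varepsilon_k,\qquad \sum_{j=1}^M\frac{K_{jj}}N\,r_j(h)\le\frac kN+\Big(1-\frac kN\Big)\varepsilon_k .$$

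When $K$ has constant diagonal, the second sum is the average error over the pool. For $N=1000$, $k=50$ and $\delta=0.035$, the choice (5) bounds the two sums by $0.091$ and $0.137$.

## 6 Application to Stratified Data and Fixed-Design Regression

Suppose that stratum $j$ contributes $n_j$ examples from its own law, that all examples are independent, and that each carries the name of its stratum. Let $R_j(h)$ be the risk on stratum $j$ and $k_j$ the number of picks from it. Put $q_j=(n_j-k_j)/(N-k)$.

**Corollary 6.1.** *With probability at least $1-\beta(\varepsilon)$, simultaneously for all probability vectors $\pi$,*
$$\sum_j\pi_jR_j(h)\le1-(1-\varepsilon_k)\,e^{-\mathrm{KL}(q\|\pi)} .$$

*Proof.* Inequality (4) reads $\prod_j(1-R_j(h))^{q_j}\ge1-\varepsilon_k$. By the weighted arithmetic–geometric mean inequality,
$$\sum_j\pi_j(1-R_j(h))\ge\prod_{j:\,q_j>0}\Big(\frac{\pi_j(1-R_j(h))}{q_j}\Big)^{q_j}\ge(1-\varepsilon_k)e^{-\mathrm{KL}(q\|\pi)}.\qquad∎$$

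There is no union bound over the strata. For the natural weights $\pi_j=n_j/N$, one recovers the i.i.d. bound $\varepsilon_k$ whenever the picks are proportional to the sizes of the strata. In regression on a fixed grid, each input is its own stratum. Then $e^{-\mathrm{KL}(q\|\pi)}=1-k/N$, and one obtains the right-hand side of (3). Appendix A.5 shows that this setting is the worst case.

## 7 Conclusions, Limitations and Future Research

Among strongly Rayleigh designs, i.i.d. sampling is the worst case for the residual risk of P2L, and fixed-design regression is the worst case for its statistical risk. In both cases the worst failure probability is exactly $\beta(\varepsilon)$.

**Source of conservatism.** The bounds are optimal over the class of designs, but need not be optimal for a given design. In particular, they do not exploit the variance reduction that negative dependence can bring, and they do not improve on the finite-population result of Calafiore (2026). As in the original analysis, the proof also counts as inappropriate every point that would have changed one of the picks.

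**Other forms of dependence.** Some global assumption is needed, since $r$-wise independence does not suffice for any fixed $r$ (Remark A.6). We do not know whether negative association is enough.

# Appendix

## A Proof of Theorem 4.2 and Additional Results

Appendix A.1 attaches a vector of roots to each subset of $\mathcal Z$. Appendix A.2 constructs a set of admissible root vectors, and Appendix A.3 computes the probability that the roots stay in it. Theorems 4.2 and 4.3 are then proved in Appendices A.4 and A.5.

Any list of $k$ picks is one of the finitely many lists $(z_{i_1},\dots,z_{i_k})$ with distinct indices, and each of these has the law of $(z_1,\dots,z_k)$. Hence a statement that holds for almost every list $\tau$ also holds almost surely for the picks. In particular, the choice of versions of $\mu_\tau$ is immaterial.

### A.1 Conditioning and interlacing

In this subsection $\mu$ is a strongly Rayleigh design on $\mathcal Z^n$ with marginal $P$. Let $\mathcal F$ be the set of bounded measurable $f:\mathcal Z\to\mathbb C$ with $\inf\operatorname{Im}f>0$.

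**Lemma A.1.** *$\Phi_\mu(f)\ne0$ for all $f\in\mathcal F$.*

*Proof.* Let $\eta=\inf\operatorname{Im}f$. Approximate $f$ uniformly by functions $f_m$ that take finitely many values, all in the range of $f$. The monic degree-$n$ polynomials $s\mapsto\Phi_\mu(f_m+s)$ have all their roots in $\{\operatorname{Im}s\le-\eta\}$. By continuity of roots, so does their limit $\Phi_\mu(f+s)$. ∎

For a measurable $A\subseteq\mathcal Z$, let $|D\cap A|$ be the number of examples in $A$, counted with multiplicity. The monic real polynomial
$$\Phi_\mu(s-\mathbf 1_A)=\mathbb E\big[(s-1)^{|D\cap A|}s^{\,n-|D\cap A|}\big]$$
has no root in $\mathbb C_+$, so all its roots are real. It does not vanish for $s<0$ or $s>1$. Let $w(\mu,A)\in[0,1]^n$ be the vector of its roots in nondecreasing order. Comparing coefficients gives, for $w=w(\mu,A)$,
$$e_j(w)=\mathbb E\binom{|D\cap A|}{j},\qquad\text{and in particular}\qquad \sum_iw_i=nP(A),\quad\prod_iw_i=\mu(A^n). \tag{6}$$
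Changing $A$ by a $P$-null set does not change $w(\mu,A)$.

**Lemma A.2.** *Let $n\ge2$. For $P$-almost every $z$, the law $\mu_z$ is a strongly Rayleigh design and the following holds. For every measurable $A$, the vectors $w=w(\mu,A)$ and $w'=w(\mu_z,A)$ satisfy*
$$w_i\le w_i'\le w_{i+1},\qquad i=1,\dots,n-1 .$$
*In particular, $(n-1)P_z\le nP$.*

*Proof.* Fix $f\in\mathcal F$ and a measurable set $B$. By Lemma A.1, all roots $s_j$ of the polynomial $p(s)=\Phi_\mu(f+s\mathbf 1_B)$ have negative imaginary part. Thus $p'(0)/p(0)=-\sum_j1/s_j$ has nonpositive imaginary part. By exchangeability, $p'(0)=n\int_B\Phi_{\mu_z}(f)\,P(dz)$. Since $B$ is arbitrary,
$$\operatorname{Im}\frac{\Phi_{\mu_z}(f)}{\Phi_\mu(f)}\le0 \tag{$*$}$$
for almost every $z$.

Take a countable algebra that generates the Borel sets. Let $\mathcal F_0$ be the countable family of functions that are simple with respect to this algebra and have values in $(\mathbb Q+i\mathbb Q)\cap\mathbb C_+$. Outside one null set, $(*)$ holds for all $f\in\mathcal F_0$ and $\mu_z$ is exchangeable, the latter because it suffices to check products of sets of the algebra. Fix such a $z$. Every $f\in\mathcal F$ is the limit in $L^1(P+P_z)$ of a uniformly bounded sequence in $\mathcal F_0$, along which both functionals converge. Hence $(*)$ holds for all $f\in\mathcal F$.

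The function $s\mapsto\Phi_{\mu_z}(f+s)/\Phi_\mu(f+s)$ is analytic near $0$ and has nonpositive imaginary part there. It is not constant, being a ratio of monic polynomials of degrees $n-1$ and $n$. By the open mapping theorem, $(*)$ is strict. In particular $\Phi_{\mu_z}(f)\neq0$, so $\mu_z$ is strongly Rayleigh.

Now take $f=s-\mathbf 1_A$ with $s\in\mathbb C_+$, and put
$$\theta(s)=\sum_{i=1}^{n-1}\arg(s-w_i')-\sum_{i=1}^n\arg(s-w_i),$$
with all arguments in $(0,\pi)$. We have shown that $\sin\theta<0$ on $\mathbb C_+$. Since $\theta$ is continuous and $\theta(iy)\to-\pi/2$ as $y\to\infty$, it follows that $-\pi<\theta<0$ on $\mathbb C_+$. Letting $s$ tend to a real $x$ that is not a root gives
$$0\le\#\{i:w_i>x\}-\#\{i:w_i'>x\}\le1,$$
which is the stated interlacing. Finally, (6) gives $(n-1)P_z(A)=\sum_iw'_i\le\sum_iw_i=nP(A)$. ∎

### A.2 A set of admissible root vectors

Fix $0\le a_1\le\dots\le a_N<1$. The associated Gončarov polynomials are
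$$g_0=1,\qquad g_n(s)=n\int_{a_n}^sg_{n-1}(t)\,dt,\quad n=1,\dots,N. \tag{7}$$
We have $g_n(a_n)=0$ and, by induction, $g_n>0$ on $(a_n,\infty)$. Since $g_n'=ng_{n-1}$, Taylor's formula gives $g_n(s)=\sum_j\binom njb_{n-j}s^j$, where $b_m=g_m(0)$.

For a real vector $w$ of any length $n\le N$, define
$$G(w)=\sum_{j=0}^nb_{n-j}\,e_j(w),$$
so that $G=1$ on the empty vector. The function $G$ is symmetric, equals $g_n(s)$ at $(s,\dots,s)\in\mathbb R^n$, and satisfies
$$G(w,x)=G(w,0)+x\,G(w). \tag{8}$$
Writing $w_S$ for a subvector, let
$$\mathcal W_n=\{w\in\mathbb R^n:\ G(w_S)>0\text{ for all }S\subseteq\{1,\dots,n\}\}.$$

The set $\mathcal W_n$ is open and symmetric, and $w\in\mathcal W_n$ implies $w_S\in\mathcal W_{|S|}$. All coordinates of its elements exceed $a_1\ge0$. By (8), raising one coordinate of $w\in\mathcal W_n$ decreases no $G(w_S)$. Thus $\mathcal W_n$ is closed under raising coordinates. Together with the sign properties of the $g_n$, this shows that
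$$(s,\dots,s)\in\mathcal W_n\iff s>a_n. \tag{9}$$

**Lemma A.3.** *For $n=1,\dots,N$:*

*(a) $G(w,0)\le0$ for all $w\in\mathcal W_{n-1}$;*

*(b) $G=0$ on the boundary of $\mathcal W_n$;*

*(c) $\prod_iw_i>a_n^n$ for all $w\in\mathcal W_n$.*

*Proof.* We prove (a) and (b) together by induction. For $n=1$, statement (a) reads $-a_1\le0$.

*Step 1: (a) for $1,\dots,n$ implies (b) for $n$.* Let $w$ be a boundary point. Each $w_S$ lies in the closure of $\mathcal W_{|S|}$, so $G(w_S)\ge0$, and equality holds for some $S$. If $i\notin S$, then (8), (a) and continuity give
$$0\le G(w_S,w_i)=G(w_S,0)\le0.$$
Adding the missing indices one at a time yields $G(w)=0$.

We shall use (b) in the following form: *a continuous path that starts in $\mathcal W_n$, and along which $G>0$, stays in $\mathcal W_n$.*

*Step 2: (b) for $n<N$ implies (a) for $n+1$.* Let $w\in\mathcal W_n$, and let $C$ be the intersection of the closure of $\mathcal W_n$ with the cube $[\min_iw_i,\max_iw_i]^n$. The set
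$$\{v\in C:\ G(v)=G(w),\ G(v,0)\ge G(w,0)\}$$
is compact and nonempty. By (b), it lies in $\mathcal W_n$. Let $v$ minimize the sum of the coordinates over this set. We claim that all coordinates of $v$ are equal.

Otherwise, after a permutation, $v=(r,x,y)$ with $x<y$. Put $c_0=G(r)>0$, $c_1=G(r,0)$, $c_2=G(r,0,0)$ and $c_3=G(r,0,0,0)$. By (8) and symmetry,
$$G(r,x,y)=c_0xy+c_1(x+y)+c_2,\qquad G(r,x,y,0)=c_1xy+c_2(x+y)+c_3. \tag{10}$$
With $u=-c_1/c_0$ and $\Delta=c_1^2/c_0-c_2$, we obtain the following identities in $x$ and $y$:
$$G(r,x)=c_0(x-u),\qquad G(r,x,y)=c_0(x-u)(y-u)-\Delta,$$
$$G(r,x,y,0)=-u\,G(r,x,y)-\Delta(x+y)+c_3+uc_2 .$$
The first identity shows that $x,y>u$. Moreover, $\Delta\ge0$. Indeed, if $\Delta<0$, then $G(r,x,y)$ stays positive while $x$ is lowered to $u$. This would give $(r,u,y)\in\mathcal W_n$, although $G(r,u)=0$.

Now move $(x,y)$, keeping $(x-u)(y-u)$ constant, to $(m,m)$, where $m=u+\sqrt{(x-u)(y-u)}\in(x,y)$. The value $G(r,x,y)$ is constant along the path, so the path stays in $\mathcal W_n$. Since $2m<x+y$ and $\Delta\ge0$, we have $G(r,m,m,0)\ge G(v,0)$. This contradicts the minimality of $v$ and proves the claim.

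Hence $v=(s,\dots,s)$, with $s>a_n$ by (9). By (8),
$$G(w,0)\le G(v,0)=-d_n(s),\qquad\text{where } d_n(s)=s\,g_n(s)-g_{n+1}(s).$$
We have $d_0=a_1\ge0$ and, for $1\le j<N$,
$$d_j'=j\,d_{j-1},\qquad d_j(a_j)=(j+1)\int_{a_j}^{a_{j+1}}g_j(t)\,dt\ge0.$$
By induction on $j$, $d_j\ge0$ on $[a_j,\infty)$. Therefore $G(w,0)\le0$.

*Step 3: proof of (c).* Let $w\in\mathcal W_n$ and define $C$ as above. Let $v$ minimize the sum of the coordinates over the compact set
$$\Big\{v\in C:\ \prod_iv_i=\prod_iw_i,\ G(v)\ge G(w)\Big\}\subseteq\mathcal W_n.$$
Suppose that $v=(r,x,y)$ with $x<y$. Move $(x,y)$ to $(\sqrt{xy},\sqrt{xy})$, keeping $xy$ constant. The sum $x+y$ decreases along the way, and $c_1=G(r,0)\le0$ by (a). By (10), $G$ does not decrease, so the path stays in $\mathcal W_n$. This contradicts minimality. Thus every coordinate of $v$ equals $(\prod_iw_i)^{1/n}$, and (9) gives (c). ∎

### A.3 An exact distribution-free law

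A *ranking rule* assigns to each list $\tau$ a strict total order $\prec_\tau$ on $\mathcal Z$, in a jointly measurable way. Given $n$ distinct examples, the rule picks them all in turn. If $\tau_k=(\bar z_1,\dots,\bar z_k)$ lists the first $k$ picks, then $\bar z_{k+1}$ is the $\prec_{\tau_k}$-largest remaining example. Given a set $A$, define
$$A_0=A,\qquad A_{k+1}=\{z\in A_k:\ z\prec_{\tau_k}\bar z_{k+1}\}.$$

**Proposition A.4.** *Let $n\le N$. Let $\mu$ be a strongly Rayleigh design on $\mathcal Z^n$ whose marginal $P$ has no atoms and whose examples are almost surely distinct. Suppose that $w(\mu,A)\in\mathcal W_n$. Then, for every ranking rule, the event*
$$E=\big\{D\subseteq A,\ \text{ and }\ w(\mu_{\tau_k},A_{k+1})\in\mathcal W_{n-k}\text{ for }k=0,\dots,n-1\big\}$$
*has probability exactly $G(w(\mu,A))$.*

*Proof.* We use induction on $n$. For $n=0$, the vector $w$ is empty and both sides equal $1$. Let $n\ge1$. Write $\prec$ for the order attached to the empty list, and put $A(z)=\{z'\in A:z'\prec z\}$.

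*Step 1: a continuous family of sets.* Let $F(z)=P\{z':z'\prec z\}$. Independent draws from $P$ are almost surely distinct, so the first of $m+1$ draws is the largest with probability $1/(m+1)$. Thus $\int F^m\,dP=1/(m+1)$ for all $m$, and $F$ is uniform on $[0,1]$ under $P$.

For $t\in[0,1]$, put $B_t=A\cap\{F\le t\}$ and $w(t)=w(\mu,B_t)$. The counts in $B_t$ and $B_{t'}$ differ with probability at most $n|t-t'|$. By (6) and continuity of roots, $w(t)$ is continuous. Also, $w(0)=0\notin\mathcal W_n$ and $w(1)=w(\mu,A)\in\mathcal W_n$.

The set $\{z':z'\prec z\}$ is contained in $\{F\le F(z)\}$, and both have measure $F(z)$. Hence $w(\mu,A(z))=w(F(z))$ for every $z$.

*Step 2: a telescoping identity.* Let $\psi_n(m)=\sum_{j=0}^nb_{n-j}\binom mj$. By (6), $G(w(t))=\mathbb E\,\psi_n(|D\cap B_t|)$. Pascal's rule gives $\psi_n(m+1)-\psi_n(m)=\psi_{n-1}(m)$.

Let $t<t'$. Since $F$ is nondecreasing for $\prec$, every $z\in B_{t'}\setminus B_t$ satisfies $B_t\subseteq A(z)\subseteq B_{t'}$. Adding the examples of $B_{t'}\setminus B_t$ in increasing order therefore gives
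$$\psi_n(|D\cap B_{t'}|)-\psi_n(|D\cap B_t|)=\sum_{i:\,z_i\in B_{t'}\setminus B_t}\psi_{n-1}(|D\cap A(z_i)|).$$
Since $z_i\notin A(z_i)$, each count on the right involves only the other $n-1$ examples. Taking expectations and conditioning on $z_i$ yields
$$G(w(t'))-G(w(t))=n\int_{B_{t'}\setminus B_t}G\big(w(\mu_z,A(z))\big)\,P(dz). \tag{11}$$

*Step 3: a single crossing.* For almost every $z$ with $w(F(z))\in\mathcal W_n$, we have $w(\mu_z,A(z))\in\mathcal W_{n-1}$. This is trivial for $n=1$. For $n\ge2$, Lemma A.2 shows that $w(\mu_z,A(z))$ dominates the first $n-1$ coordinates of $w(\mu,A(z))=w(F(z))$. These coordinates form an element of $\mathcal W_{n-1}$, and $\mathcal W_{n-1}$ is closed under raising coordinates. In particular, the integrand in (11) is positive at such $z$.

It follows that $w(t)$ cannot leave $\mathcal W_n$ as $t$ increases. At a first exit time $t'>t$, identity (11) would give $G(w(t'))\ge G(w(t))>0$, contrary to Lemma A.3(b). Thus $\{t:w(t)\in\mathcal W_n\}=(t^*,1]$ for some $t^*\in[0,1)$, and $G(w(t^*))=0$ by Lemma A.3(b).

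*Step 4: conditioning on the first pick.* By Steps 1 and 3, the event $E\cap\{\bar z_1=z_i\}$ occurs exactly when both of the following hold:

- $z_i\in A\setminus B_{t^*}$;
- the other $n-1$ examples satisfy the event of the proposition for the design $\mu_{z_i}$, the set $A(z_i)$, and the rule $\tau\mapsto\ \prec_{(z_i,\tau)}$.

The induction hypothesis applies for almost every $z\in A\setminus B_{t^*}$. Indeed, $w(\mu_z,A(z))\in\mathcal W_{n-1}$ by Step 3. If $n\ge2$, Lemma A.2 shows that $\mu_z$ is strongly Rayleigh and that $(n-1)P_z\le nP$, so $P_z$ has no atoms. The examples remain almost surely distinct under $\mu_z$ by Fubini's theorem. Summing over $i$ and using (11), we get
$$\mathbb P(E)=n\int_{A\setminus B_{t^*}}G\big(w(\mu_z,A(z))\big)\,P(dz)=G(w(1))-G(w(t^*))=G(w(\mu,A)).\qquad∎$$

### A.4 Proof of main result

Replacing $\varepsilon_k$ by $\min_{j\ge k}\varepsilon_j$ leaves $\beta(\varepsilon)$ unchanged and strengthens the risk bounds. We may therefore assume that $\varepsilon$ is nondecreasing. We may also assume $\varepsilon_0>0$, since otherwise $\beta(\varepsilon)=1$.

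Set $a_n=1-\varepsilon_{N-n}$. Unfolding (7) gives
$$g_N(1)=N!\ \mathrm{vol}\{s_1\le\dots\le s_N\le1:\ s_n\ge a_n\text{ for all }n\}=1-\beta(\varepsilon), \tag{12}$$
where the last equality follows by identifying $s_n$ with $1-U_{(N-n+1)}$.

To remove atoms and repetitions, attach to each example an independent uniform mark in $[0,1]$, as Paccagnan et al. (2023) do. The marked design $\tilde\mu$ is strongly Rayleigh by Example 2.4. Its marginal has no atoms and its examples are almost surely distinct. Its conditional laws are those of $\mu$ with independent marks attached.

Given a marked list, let $h$ be the output of $L$ on its unmarked version. Rank marked examples by $\le_h$, and by their marks when the examples coincide. This defines a ranking rule whose picks, with marks removed, agree with those of P2L until P2L stops.

Apply Proposition A.4 with $n=N$ and $A=\mathcal Z\times[0,1]$. Here $w(\tilde\mu,A)=(1,\dots,1)$, which belongs to $\mathcal W_N$ by (9). By (12), the event $E$ has probability $1-\beta(\varepsilon)$.

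Suppose that $E$ occurs and that P2L returns $(h,T)$ with $|T|=k<N$. Let $\mathcal Z_h=\{z\in\mathcal Z:z\le_h\mathtt{Stop}\}$. Since P2L has stopped, the unmarked part of $\bar z_{k+1}$ lies in $\mathcal Z_h$. By transitivity,
$$A_{k+1}\subseteq\mathcal Z_h\times[0,1].$$
The vector $w=w(\tilde\mu_{\tau_k},A_{k+1})$ belongs to $\mathcal W_{N-k}$. By (6) and Lemma A.3(c),
$$\mu_T(\mathcal Z_h^{N-k})\ge\prod_iw_i>(1-\varepsilon_k)^{N-k},$$
which proves (4). By (6) and the arithmetic–geometric mean inequality,
$$1-R_T(h)=P_T(\mathcal Z_h)\ge\frac1{N-k}\sum_iw_i>1-\varepsilon_k,$$
which proves (2).

Finally, $k$ applications of Lemma A.2 give $(N-k)P_T\le NP$ almost surely, that is, $\kappa_T\ge1-k/N$. Hence
$$1-R(h)=P(\mathcal Z_h)\ge\kappa_TP_T(\mathcal Z_h)\ge\kappa_T(1-\varepsilon_k)\ge\Big(1-\frac kN\Big)(1-\varepsilon_k),$$
which proves (3). ∎

**Remark A.5 (Choosing the threshold afterwards).** The event $E$ does not involve the position of $\mathtt{Stop}$ in the orders. The user may therefore run all $N$ iterations, select any $k<N$ after seeing the data, and place $\mathtt{Stop}$ immediately above the $(k+1)$-th pick. Bounds (2)–(4) then hold for the $k$-th hypothesis with the same confidence.

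### A.5 Proof of Theorem 4.3

Part (a) uses the threshold construction of Paccagnan & Tirlea (2026), written as a regression problem. Part (b) adds fixed inputs to it.

Fix $\eta>0$ and put $\theta_k=\varepsilon_k+\eta$. Let $y_1,\dots,y_N$ be independent and uniform on $[0,1]$. Rank examples by absolute prediction error, with ties broken lexicographically. Call a predictor appropriate for an example if its error is at most $1/2$.

For (a), the examples are the $y_i$. On a list of length $k<N$, including $k=0$, the learner returns the constant prediction $1/2+\theta_k$. For (b), the examples are the pairs $(i,y_i)$. On a list of length $k<N$, the learner predicts $2$ at the inputs that occur in the list and $1/2+\theta_k$ at the others. In both cases its output on longer lists is arbitrary.

After $k$ picks, the hypothesis is inappropriate for an unpicked example exactly when $y<\theta_k$. Among such examples, the smallest $y$ has the largest error. Thus P2L picks the responses in increasing order and stops at the first $k$ with $y_{(k+1)}\ge\theta_k$. Consequently,
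$$\mathbb P\{|T|<N\}=\mathbb P\{y_{(k+1)}\ge\varepsilon_k+\eta\text{ for some }k\}\longrightarrow\beta(\varepsilon)\qquad\text{as }\eta\downarrow0.$$

If $|T|=k<N$, then $\theta_k\le1$. In case (a), $R(h)=\theta_k>\varepsilon_k$. In case (b), the risk is $1$ at the $k$ picked inputs and $\theta_k$ at the others, so
$$R(h)=\frac kN+\Big(1-\frac kN\Big)\theta_k>\frac kN+\Big(1-\frac kN\Big)\varepsilon_k .$$
Taking $\eta$ small enough proves both claims. ∎

**Remark A.6 (Limited independence is not enough).** Fix $1\le r<N$. Let $p$ be a polynomial of degree less than $r$ with independent coefficients uniform on $[0,1)$, and let $\sigma$ be an independent fair bit. Consider the examples $(i,y_i)$ with
$$y_i=p(i)+\tfrac\sigma2\,\mathbf 1\{i>r\}\pmod 1 .$$
Any $r$ of the $y_i$ are independent and uniform, because a nonsingular integer Vandermonde matrix preserves the uniform law on the torus.

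Let P2L first pick the examples $1,\dots,r$, by ranking smaller indices higher and treating every example as inappropriate until then. These picks determine $p(i)$ modulo $1$ for all $i$, since the $r$-th finite difference of $p$ vanishes. Let the resulting hypothesis be appropriate exactly for the pairs $(i,\,p(i)\bmod1)$. With probability $1/2$ we have $\sigma=0$, and P2L then stops with $|T|=r$, $R(h)=1$ and $R_T(h)=1/2$, however large $N$ is.
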